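# On the Contractive Belief Compression of POMDPs

Claude

*Autonomous unpublished manuscript*

### A comparison with state aggregation

**Abstract.** Linear belief compression replaces the beliefs of a partially observable Markov decision process (POMDP) by $k$ linear features. Wang, Crook, Tang and Lemon proposed two requirements for such a compression: it should reproduce the beliefs, and its norm should be close to one, so that value iteration converges. This paper asks what a compression meeting both requirements can achieve that merging states cannot. If both hold to within $\delta$, we show that a partition of the states into $O(k\log k)$ classes reproduces every belief to within $O(\sqrt{\delta\log k})$. For nonnegative compressions, such as projective nonnegative matrix factorisation (P-NMF), $2k$ classes suffice. The resulting model is again a POMDP, and we bound its value loss. No bound depends on the number of states, and P-NMF examples show that both error bounds are optimal for $O(k)$ classes. Beyond the threshold $\delta\asymp1/\log k$ the two methods separate: a fixed accuracy can then require $\exp(k^{\Omega(\delta)})$ classes, and $\exp(O(k^{O(\delta)}\log k))$ classes suffice.

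## 1 Introduction

An agent that cannot observe the state of its environment plans over beliefs, which have one coordinate for each state. The simplest way of shortening them is *state aggregation*: partition the states and keep only the probability of each class. Linear belief compression allows arbitrary linear features instead. It includes value-directed compression (Poupart and Boutilier, 2002), NMF-based compression (Li et al., 2007) and soft aggregation (Singh et al., 1994).

Wang et al. (2015) analysed such methods through one matrix $A$, which compresses a belief and then reconstructs it. They showed that the compression is lossless if $A$ fixes the reachable beliefs, and that value iteration converges if $\eta\|A\|_\infty<1$, where $\eta$ is the discount factor. Their P-NMF method is designed around these two conditions. They also noted that compressed beliefs need not be distributions, which obstructs solvers such as SARSOP (Kurniawati et al., 2008). A state aggregation has norm one and keeps beliefs as distributions. It is therefore natural to ask how much of the extra generality of linear compression survives the two conditions.

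The exact case is classical. Contractive projections on $L_1$ are essentially conditional expectations (Douglas, 1965), and Koashi and Imoto (2002) describe the channels that fix a family of states. The approximate results known to us need further assumptions. Kitaev (2024) treats channels that are almost idempotent. Anshu et al. (2019) treat a particular pair of distributions on $n$ points, with error of order $n^{-4}$. For NMF, an equivalence with clustering is known under exact orthogonality (Pompili et al., 2014), which P-NMF (Yang and Oja, 2010) does not impose.

In this paper we assume neither idempotence nor orthogonality, and the errors do not depend on $n$. After fixing notation (§2), we round any compression satisfying the two conditions to a state aggregation of almost the same size (§3.1–3.3) and bound its value loss (§3.4). We then show that both error bounds are attained by P-NMF compressions (§4.1), and study how many classes are needed once those bounds become vacuous (§4.2), before concluding (§5).

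## 2 POMDP and Compression Basics

A POMDP on $n$ states is given by rewards $|R(x,a)|\le1$, a discount factor $\eta\in(0,1)$, and nonnegative matrices $T^{a,z}$ such that $\sum_zT^{a,z}$ is stochastic for each action $a$. Thus the observation $z$ may depend on both ends of a transition. We write $\tau=1/(1-\eta)$.

Beliefs are row vectors. Inequalities, absolute values, products and quotients of vectors are entrywise. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Linear Compression

A compression of dimension $k\ge2$ is a pair $F\in\mathbb R^{n\times k}$, $F^\dagger\in\mathbb R^{k\times n}$. Its model has rewards $F^\dagger R$ and dynamics $F^\dagger T^{a,z}F$. Put $A=FF^\dagger$. The compressed value of a history-dependent policy $\pi$ is $V_A^\pi(b)=b\bar\alpha$, where
$$\bar\alpha=A\Big(R_{\cdot,a}+\eta\sum_zT^{a,z}\bar\alpha_z\Big),$$
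$a$ is the first action, and $\bar\alpha_z$ belongs to the continuation after $z$. For a set $\mathcal B$ of beliefs, define
$$\operatorname{err}(A)=\sup_{b\in\mathcal B}\|bA-b\|_1,\qquad \operatorname{val}(A)=\frac1\tau\sup_{\pi,\ b\in\mathcal B}|V^\pi(b)-V_A^\pi(b)|.$$
Whenever values are discussed, $\mathcal B$ is the set of reachable beliefs.

We call $A$ **$\delta$-admissible** if
$$\operatorname{err}(A)\le\delta\quad\text{and}\quad\|A\|_\infty\le1+\delta,$$
where $\|A\|_\infty$ is the largest absolute row sum. The ideal P-NMF programme of Wang et al. (2015, §6) takes $F\ge0$ and $F^\dagger=F^\top$, and minimises the $\ell_1$ reconstruction error subject to $\|A\|_\infty\le1/\eta$.

If $A$ is $\delta$-admissible and $\tau\delta\le1/2$, the bracket in the recursion has sup norm at most $2\tau$. Removing the factors $A$ one time step at a time then gives $\operatorname{val}(A)\le2\tau\delta$.

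### 2.2 State Aggregation

An **aggregation** is a partition of the states, together with a distribution $\sigma_J$ on each class $J$. Its matrix $\Pi$ has row $\sigma_J$ at every $x\in J$. This is the compression whose features are the class indicators, and its model is a POMDP with one state per class.

For nonnegative vectors we use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$. It does not increase under stochastic matrices, and
$$h(p,q)^2\le\|p-q\|_1\le h(p,q)\big(\|p\|_1^{1/2}+\|q\|_1^{1/2}\big).\tag{1}$$

## 3 From Linear Compression to State Aggregation

In the ideal case, $A$ is stochastic and fixes the beliefs exactly. The ratio of two beliefs is then constant on each recurrent class of $A$, and there are at most $k$ such classes.

When $\delta>0$, the chain may be irreducible and have no visible clusters. We will show that suitable ratios still vary slowly along its transitions, and then find one partition on whose classes every slowly varying function is nearly constant.

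Throughout this section $0<\delta\le1/4$, the matrix $A\ne0$ has rank at most $k$, and $\|A\|_\infty\le1+\delta$. The letter $b$ denotes any belief with $\|bA-b\|_1\le\delta$.

### 3.1 An Entropy Bound

Let $P=|A|/(1+\delta)$, which is substochastic, and let $\epsilon=4\delta$.

Normalise the nonzero rows of $A$ in $\ell_1$, and choose among them a basis of maximal volume for the row space. By Cramer's rule, each normalised row is a combination of this basis with coefficients in $[-1,1]$. The sum $\rho$ of the absolute values of the basis vectors therefore satisfies
$$\|\rho\|_1\le k,\qquad P(y,\cdot)\le\|P(y,\cdot)\|_1\,\rho\quad\text{for all }y.\tag{2}$$
Define
$$\mu=\epsilon\sum_{t\ge0}(1+\epsilon)^{-t-1}\rho P^t,\qquad \nu=\mu P,\qquad W(y,x)=\mu(y)P(y,x).$$
Both $\mu$ and $\nu$ have mass at most $k$, and $\nu$ is the vector of column sums of $W$.

**Lemma 1.** *We have $\|bP-b\|_1\le\epsilon$, $\ \nu\le(1+\epsilon)\mu$ and $bP\le2\mu$.*

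*Proof.* The vector $b|A|-bA$ is nonnegative and has sum at most $(1+\delta)-(1-\delta)$. Also $\|bP-b|A|\|_1\le\delta$. This gives the first claim. The second follows from $(1+\epsilon)\mu=\epsilon\rho+\mu P$. For the third, Eq. (2) gives
$$bP\big((1+\epsilon)I-P\big)=(\epsilon b+b-bP)P\le2\epsilon\rho.$$
Multiply on the right by the nonnegative matrix $\sum_t(1+\epsilon)^{-t-1}P^t$. ∎

Hence $f=bP/\mu$, set to zero where $\mu$ vanishes, takes values in $[0,2]$. Let
$$\psi(s,t)=s\log(s/t)-s+t.$$
Since $\log(s/t)\ge2(1-\sqrt{t/s})$, we have $\psi(s,t)\ge(\sqrt s-\sqrt t)^2$. The next lemma is in the spirit of the entropy method for harmonic functions (Benjamini et al., 2015), with the rank controlling the entropy.

**Lemma 2.** *For $\theta>0$ and $u=f+\theta$,*
$$\sum_{y,x}W(y,x)\,\psi(u(y),u(x))\le\epsilon\big(1+\log(1+2/\theta)\big).$$

*Proof.* Put $\ell=\log(u/\theta)$, so that $0\le\ell\le\log(1+2/\theta)$. Then
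$$\psi(u(y),u(x))=(u\ell-f)(y)-u(y)\ell(x)+f(x).$$
Here $u\ell-f=\psi(u,\theta)\ge0$, and row $y$ of $W$ has sum at most $\mu(y)$. Using $\mu u=bP+\theta\mu$, the sum in the lemma is at most
$$\langle\mu,u\ell-f\rangle-\langle(\mu u)P,\ell\rangle+\langle\nu,f\rangle=\langle bP-bP^2,\ell\rangle+\langle\nu-\mu,f-\theta\ell\rangle.$$
The first term is at most $\epsilon\log(1+2/\theta)$. Since $0\le f-\theta\ell\le f$ and $\nu-\mu\le\epsilon\mu$, the second is at most $\epsilon\langle\mu,f\rangle\le\epsilon$. ∎

In particular, the energy $\mathcal E(g)=\sum_{y,x}W(y,x)(g(y)-g(x))^2$ satisfies
$$\mathcal E\big(\sqrt{f+\theta}\big)\le C\delta\log(1/\theta)\qquad\text{for }0<\theta\le1/2.\tag{3}$$

### 3.2 Rounding to a Partition

For a nonnegative $m\times n$ matrix $U$, define
$$D_U(g)=\min_{\gamma\in\mathbb R^m}\sum_{j,x}U(j,x)\,(g(x)-\gamma_j)^2.$$
Regard the rows of $U$ as overlapping classes, so that $D_U(g)$ is the total variance of $g$ within them. To make the classes disjoint, we use Theorem 1.4 of Marcus et al. (2015):

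> If $v_i$ are independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^\top=I$ and $\mathbb E\|v_i\|^2\le r$, then $\|\sum_iv_iv_i^\top\|\le(1+\sqrt r)^2$ with positive probability.

Adding short deterministic vectors shows that $\sum_i\mathbb E\,v_iv_i^\top\preceq I$ suffices.

**Lemma 3.** *Let $U$ have $m$ rows and column sums $\omega$, and let $0<\lambda\le1$. There is a partition into at most $(1+\lambda)m$ classes such that, for every $g\in\mathbb R^n$, some $\bar g$ constant on the classes satisfies*
$$\sum_x\omega(x)(g(x)-\bar g(x))^2\le\frac5\lambda D_U(g).$$

*Proof.* States with $\omega(x)=0$ can be placed anywhere. For each other state, independently draw $j(x)$ from the distribution $q_x=U(\cdot,x)/\omega(x)$. Put
$$v_x=\sqrt{\omega(x)}\,(e_{j(x)}-q_x),\qquad L=\sum_x\mathbb E\,v_xv_x^\top.$$
Separating mean and variance gives
$$\sum_{j,x}U(j,x)(g(x)-\gamma_j)^2=\sum_x\omega(x)\big(g(x)-\langle q_x,\gamma\rangle\big)^2+\gamma^\top L\gamma.\tag{4}$$

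Work on the range of $L$, which contains every possible $v_x$. The numbers $\mathbb E\|L^{-1/2}v_x\|^2$ sum to at most $m$, so at most $\lambda m$ of them exceed $1/\lambda$. Make those states singletons. For the remaining states, the quoted theorem gives an outcome with
$$\sum_xv_xv_x^\top\preceq(1+\lambda^{-1/2})^2L\preceq(4/\lambda)L.$$
Group these states according to $j(x)$.

Given $g$, take a minimising $\gamma$. Set $\bar g=g$ on the singletons and $\bar g(x)=\gamma_{j(x)}$ elsewhere. Let $X^2$ and $Y^2$ be the two terms on the right of Eq. (4). By the triangle and Cauchy–Schwarz inequalities,
$$\|g-\bar g\|_{L_2(\omega)}\le X+2Y/\sqrt\lambda\le\sqrt{(5/\lambda)(X^2+Y^2)}.\qquad∎$$

We have $D_W\le\mathcal E$, but $W$ has $n$ rows. To reduce their number we use two sampling results.

* *Lewis weights* (Cohen and Peng, 2015). The rows of a matrix of rank at most $k$ have weights $l_y\ge0$, of sum at most $k$, with the following property. Draw $N\ge Ck\log k$ rows independently with probabilities $p_y\ge l_y/(3k)$, and scale each by $1/(Np_y)$. With probability at least $2/3$, the $\ell_1$ norm of every vector in the column space is preserved within a factor of two.
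* *Matrix Chernoff* (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $r$ and their means sum to at most $I$, then their sum is at most $2I$, except with probability at most $d(e/4)^{1/r}$.

**Lemma 4.** *There is a nonnegative matrix $U$ with $O(k\log k)$ rows and column sums $\omega\ge\nu/2$ such that $D_U\le8\mathcal E$. If $F,F^\dagger\ge0$, then $k$ rows suffice.*

*Proof.* In the nonnegative case take $U(j,x)=(\mu F)(j)F^\dagger(j,x)/(1+\delta)$, whose column sums are $\nu$. Let $\gamma_j$ be the mean of $g$ under the weights $\mu(y)F(y,j)$. Jensen's inequality gives $D_U(g)\le\mathcal E(g)$.

In general, discard the zero rows and columns of $W$, and let $w_y$ be its row sums. Write $D_W=\sum_yD_y$, where the positive semidefinite form $D_y$ is the contribution of row $y$. On $L_2(\nu)$ we have $D_W(g)=\langle g,(I-K)g\rangle$, where
$$\langle g,Kg\rangle=\sum_y\frac1{w_y}\Big(\sum_xW(y,x)g(x)\Big)^2.$$
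By Eq. (2), $W(y,x)/w_y\le\rho(x)$, and so
$$\operatorname{tr}K=\sum_{y,x}\frac{W(y,x)^2}{w_y\,\nu(x)}\le\sum_x\rho(x)\le k.$$
Let $G_1$ be spanned by the eigenvectors of $K$ with eigenvalue above $1/2$, and let $G_2$ be its orthogonal complement. Then $\dim G_1\le2k$.

Every $D_y$ vanishes on the null space of $D_W$. On $G_1$ modulo this null space, represent $D_y$ by a matrix $M_y$ in a $D_W$-orthonormal basis, so that $\sum_yM_y=I$. Let $l_y$ be the Lewis weights of the matrix $(\mu(y)A(y,x))$, and choose probabilities
$$p_y\ge(l_y+\operatorname{tr}M_y)/(3k).$$
Sample $N=\lceil Ck\log k\rceil$ indices $y$, and give $U$ the corresponding rows $W(y,\cdot)/(Np_y)$.

With probability at least $2/3$, the column norms are preserved, so that $\nu/2\le\omega\le2\nu$. The matrices $M_y/(Np_y)$ have norm at most $3k/N$, so with probability at least $2/3$ we also have $D_U\le2D_W$ on $G_1$. Fix an outcome with both properties. For $g\in G_2$,
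$$D_U(g)\le\langle\omega,g^2\rangle\le2\langle\nu,g^2\rangle\le4D_W(g).$$
The two subspaces are $D_W$-orthogonal. Hence, for $g=g_1+g_2$ with $g_i\in G_i$,
$$D_U(g)\le2D_U(g_1)+2D_U(g_2)\le8D_W(g)\le8\mathcal E(g).\qquad∎$$

### 3.3 The Belief Error

**Theorem 1.** *There is an aggregation $\Pi$ with $O(k\log k)$ classes, depending only on the compression and on $\delta$, such that every belief with $\|bA-b\|_1\le\delta$ satisfies*
$$\|b\Pi-b\|_1^2\le C\delta\log k,\qquad h(b,b\Pi)^2\le C\delta\log(k/\delta).$$
*If $F,F^\dagger\ge0$, then for any $\lambda\in(0,1]$ the same holds with at most $(1+\lambda)k$ classes and with $C/\lambda$ in place of $C$.*

*Proof.* Apply Lemma 3 to the matrix of Lemma 4, with $\lambda=1$ in the general case. Let $\sigma_J$ be proportional to $\nu$ on $J$, or arbitrary if $\nu(J)=0$. Then $\Pi$ fixes the product of $\nu$ with any function constant on the classes.

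Let $0<\theta\le1/k$, $u=f+\theta$ and $g=\sqrt u$, and put $\Delta=\lambda^{-1}\delta\log(1/\theta)$. Take $\bar g$ from Lemma 3 and let $q=\bar g^2\nu$. We pass from $q$ to $p=b+\theta\nu$ in three steps.

1. By Lemmas 3 and 4 and Eq. (3), $h(q,u\nu)^2\le\langle\nu,(g-\bar g)^2\rangle\le C\Delta$.
2. The vectors $u\nu$ and $bP^2+\theta\nu$ are the column sums of $W(y,x)u(x)$ and $W(y,x)u(y)$. Hence $h(u\nu,\,bP^2+\theta\nu)^2\le\mathcal E(g)\le C\Delta$.
3. By Lemma 1 and Eq. (1), $h(bP^2+\theta\nu,\,p)^2\le2\epsilon$.

Thus $h(p,q)^2\le C\Delta$. Since $q\Pi=q$, we obtain $h(p,p\Pi)\le2h(p,q)\le C\sqrt\Delta$.

For the first claim take $\theta=1/k$. Then $\|p\|_1\le2$ and $p\Pi-p=b\Pi-b$, so Eq. (1) applies. For the second take $\theta=\delta/k$, and use $h(b\Pi,p\Pi)\le h(b,p)\le\sqrt\delta$. ∎

At the cost of a further factor $O(\log k)$ in the number of classes, the partition can be found in randomised polynomial time. In Lemma 3, call an outcome long if $\|L^{-1/2}v_x\|^2>c/\log m$. Only $O(m\log m)$ states are long with probability above $1/2$, and these become singletons. Sample the others conditionally on not being long, which at most doubles their second moments, and apply the matrix Chernoff bound.

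### 3.4 The Value Loss

Adding up the $\ell_1$ errors over time would give $\operatorname{val}(\Pi)\le C\tau\sqrt{\delta\log k}$. The Hellinger estimate improves the dependence on $\tau$. The argument below is a Hellinger analogue of the relative entropy analyses of Boyen and Koller (1998) and McAllester and Singh (1999), and rests on approximate subadditivity (cf. Jayram, 2009).

**Theorem 2.** *If $A$ is $\delta$-admissible for the reachable beliefs of a POMDP, the aggregation of Theorem 1, with $\lambda=1$, satisfies*
$$\operatorname{val}(\Pi)\le C\sqrt{\tau\delta\log(k/\delta)}.$$

*Proof.* Let $\Delta$ bound $h(b,b\Pi)^2$ on $\mathcal B$. Fix a policy and an initial belief, and let $b_t$ be the true belief given the history at time $t$.

Consider two processes in which, before every step, the state is redrawn within its class $J$. The first draws from $b_t(\cdot\mid J)$. This leaves the law of the state given the history unchanged, so its value is $V^\pi$. The second draws from $\sigma_J$, and its value is $V_\Pi^\pi$.

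Take expectations in the first process. If $x$ is the state drawn at time $t$, put
$$Y_t=\sqrt{\sigma_J(x)/b_t(x\mid J)}-1,\qquad h_t=h\big(b_t(\cdot\mid J),\sigma_J\big).$$
Given everything before the draw, $Y_t$ has mean $-h_t^2/2$ and second moment at most $h_t^2$. Also $\mathbb E\,h_t^2=\mathbb E\,h(b_t,b_t\Pi)^2\le\Delta$.

The likelihood ratio of the two processes up to this draw is $Z^2$, where $Z=\prod_{s\le t}(1+Y_s)$. We have
$$(1-Z)_+\le\Big|\sum_{s\le t}Y_s\Big|+4\sum_{s\le t}Y_s^2.$$
This is immediate if some $Y_s<-1/2$, and otherwise follows from $\log(1+Y_s)\ge Y_s-Y_s^2$.

Let $S=(t+1)\Delta$. Orthogonality of martingale differences gives $\mathbb E|\sum_sY_s|\le\sqrt S+S/2$. The total variation distance between the processes is therefore
$$\mathbb E(1-Z^2)_+\le\min\{1,\,2\sqrt S+9S\}\le11\sqrt S.$$
Their expected rewards at time $t$ differ by at most twice this. By Jensen's inequality,
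$$\operatorname{val}(\Pi)\le22(1-\eta)\sum_t\eta^t\sqrt{(t+1)\Delta}\le22\sqrt{\tau\Delta}.\qquad∎$$

The aggregated model has nonnegative dynamics and its beliefs are distributions, so the obstacle to SARSOP noted by Wang et al. does not arise. An optimal policy for it loses at most $2\tau\operatorname{val}(\Pi)$ in the original POMDP.

## 4 Projective NMF vs. State Aggregation

We now show that the losses in §3 cannot be avoided, even when $A=FF^\top$ with $F\ge0$ and $\|A\|_\infty=1$. Both constructions use the following counting argument.

**Lemma 5.** *Let beliefs $b_1,\dots,b_N$ average to the uniform distribution, and let $p_x(w)=nb_w(x)/N$ be the posterior of a uniform index $w$ given the state $x$. Suppose that, for every $x_0$, at most a fraction $1/(2m)$ of the states satisfy $\|p_x-p_{x_0}\|_1\le r$. Then every aggregation with at most $m$ classes has $\operatorname{err}(\Pi)\ge r/8$.*

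*Proof.* There are probability vectors $q_J$ and numbers $s_x\ge0$ such that
$$\frac1N\sum_w\|b_w-b_w\Pi\|_1=\frac1n\sum_J\sum_{x\in J}\|p_x-s_xq_J\|_1.$$
Each term on the right is at least $|1-s_x|$, and hence at least $\frac12\|p_x-q_J\|_1$. The posteriors within $r/2$ of $q_J$ are within $r$ of one another, so they account for at most a fraction $1/(2m)$ of the states. At least half of the terms therefore exceed $r/4$. ∎

### 4.1 Deficiency of State Aggregation

**Theorem 3.** *Let $k$ be large, $1/k\le\delta\le1/\log k$ and $m\ge k$. There are a set $\mathcal B$ and a matrix $F\ge0$ with at most $k$ columns such that $FF^\top$ is stochastic and $\operatorname{err}(FF^\top)\le C\delta$, whilst every aggregation with at most $m$ classes has*
$$\operatorname{err}(\Pi)\ge c\,\frac km\sqrt{\delta\log k}.$$
*For every $\eta\ge1/2$, $\mathcal B$ is the reachable set of a POMDP in which every such aggregation has*
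$$\operatorname{val}(\Pi)\ge c\min\Big\{1,\ \frac km\sqrt{\tau\delta\log k}\Big\}.$$

*Proof.* Let $q=\lceil(\delta\log k)^{-1/2}\rceil$, and let $N$ be the largest even integer at most $2k/(3q)$. Then $N\ge c\sqrt k$. Cubic graphs of girth at least $c\log N$ exist for every large even $N$ (Erdős and Sachs, 1963). Take one, with girth greater than $6t+6$ for an integer $t\ge\max\{2,c\log k\}$, and regard its edges as intervals of length one.

*States and beliefs.* Divide each edge into $q$ equal segments, and call their endpoints nodes. There are at most $3Nq/2\le k$ nodes. Divide each segment into $M$ equal pieces, where $M\ge8m/N$. The states are the $n=3NqM/2$ midpoints of these pieces.

Let $\phi$ be the piecewise linear function with $\phi(j)=2^{-j}$ for $j=0,\dots,t$ and $\phi=0$ on $[t+1,\infty)$. For each vertex $w$, put $\beta_w(x)=\phi(d(w,x))$, which is linear on every edge. The sum $\sum_w\beta_w$ equals $Z=1+3t/2$ at the vertices, and hence everywhere. The sum of each $\beta_w$ over the states is $3qMZ/2$. Let $\mathcal B$ consist of the normalised vectors $b_w$. They average to the uniform distribution, and $p_x(w)=\beta_w(x)/Z$.

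*The compression.* For a node $v$, let $\chi_v$ be linear on each segment, equal to one at $v$ and zero at the other nodes. Put
$$F(x,v)=\chi_v(x)\Big/\sqrt{\textstyle\sum_{x'}\chi_v(x')}.$$
Since $\sum_v\chi_v=1$, the matrix $A=FF^\top$ is stochastic. Since $\beta_w=\sum_v\beta_w(v)\chi_v$,
$$\|\beta_wA-\beta_w\|_1\le\sum_v\Big|\sum_x\chi_v(x)\big(\beta_w(x)-\beta_w(v)\big)\Big|.$$
The inner sum is a fixed number, at most $M/(4q)$, times the sum of the outgoing slopes of $\beta_w$ at $v$. These slopes cancel except at the vertices at distance $0$, $t$ and $t+1$ from $w$. The absolute values of the slope sums on these three spheres total $3/2$, $3/2$ and $3$. After normalising, $\operatorname{err}(A)\le1/(q^2Z)\le C\delta$.

*The belief error.* Let two states $x,x'$ be at distance $s>0$. If $s\ge2t+2$, their posteriors have disjoint supports. Otherwise, consider the vertices $w$ at distance less than $t+1$ from $x$ in the direction leading away from $x'$. By the girth condition, $d(w,x')=d(w,x)+s$. These vertices have $p_x$-mass at least
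$$Z^{-1}\sum_{j=0}^{t-1}2^j\,2^{-j-1}\ge1/4.$$
Moreover $\phi(r+s)\le e^{-s/2}\phi(r)$ for all $r\ge0$. In both cases,
$$\|p_x-p_{x'}\|_1\ge\tfrac14(1-e^{-s/2})\ge\min\{s,1\}/12.$$

Put $s_0=N/(8m)\le1/8$. A ball of radius $s_0$ in the graph is covered by two paths of length $2s_0$. It therefore contains at most $2(2s_0qM+1)\le6s_0qM=n/(2m)$ states. Lemma 5 with $r=s_0/13$ gives $\operatorname{err}(\Pi)\ge cN/m$, which is the first claim.

*The value loss.* Introduce an action $(w,X,r)$ for each vertex $w$, set of states $X$ and $r\in\{0,1\}$. It pays $r$, reports whether the current state lies in $X$, and draws a fresh state from $b_w$. Starting from any $b_w$, the reachable set is $\mathcal B$.

Given $\Pi$, choose $w$ and $X$ with $|b_w(X)-(b_w\Pi)(X)|=\operatorname{err}(\Pi)/2$. From $b_w$, play $(w,X,0)$ for $j=\lfloor\tau\rfloor$ steps. In both the true and the aggregated model the reports are independent bits. Two $j$-fold products of Bernoulli laws whose means differ by $d$ have total variation distance at least $c\min\{1,d\sqrt j\}$ (see e.g. Kontorovich, 2025). Let the policy collect reward one for ever if the reports lie in an event attaining this distance, and zero otherwise. Since $\eta^j\ge1/4$, the second claim follows. ∎

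Taking $m=2k$, and noting that $\log(k/\delta)\le2\log k$ here, we see that Theorems 1 and 2 are optimal up to constants for nonnegative compressions in this range.

### 4.2 Beyond the Threshold: A Further Comparison

Theorem 1 says nothing once $\delta\log k$ is large. In this regime aggregation can still reach a given accuracy, but the number of classes grows rapidly. The upper bound combines Lemma 2 with Maurey's empirical method and with rejection sampling from a shared list (Harsha et al., 2010).

**Theorem 4.**

*(i) If $A$ is a $\delta$-admissible compression of dimension $k$ and $0<\delta\le\xi\le1/4$, there is an aggregation with $\operatorname{err}(\Pi)\le C\xi$ whose number of classes satisfies*
$$\log m\le C\xi^{-2}\,k^{C\delta/\xi}\log(k/\xi).$$

*(ii) Let $0<\xi\le1$, let $t\ge1$ be an integer and let $D\ge4$ be even. Put $k=D^t$ and $\delta=2\xi/t$. Some set of beliefs has a $\delta$-admissible P-NMF compression of dimension $k$, whilst every aggregation with $\operatorname{err}(\Pi)<\xi/64$ has more than*
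$$\tfrac12\exp\big(k^{\delta/(2\xi)}/16\big)$$
*classes.*

*Proof of (i).* Use the notation of §3.1 with $\theta=1/k$. Let $\tilde f=bA/((1+\delta)\mu)$, set to zero where $\mu$ vanishes. These functions lie in a space of dimension at most $k$, and satisfy $|\tilde f|\le f\le2$ and $\langle\mu,|f-\tilde f|\rangle\le2\delta$.

Ignore states with $\nu(x)=0$, which may join any class. Let $Q_x=W(\cdot,x)/\nu(x)$, and write $(Qg)(x)$ for the mean of $g$ under $Q_x$. Since $\nu\,Qf=bP^2$, we have $\|b-\nu\,Q\tilde f\|_1\le10\delta$. It suffices to find one partition such that, for every $b\in\mathcal B$, some $\hat f$ constant on its classes has
$$\langle\nu,|\hat f-Q\tilde f|\rangle\le C\xi.\tag{5}$$
Indeed, with $\sigma_J\propto\nu$, the aggregation fixes $\nu\hat f$, and so $\|b\Pi-b\|_1\le2\|b-\nu\hat f\|_1$.

*The partition.* Set
$$\Lambda=e\,k^{C\delta/\xi},\qquad s=\lceil\Lambda/\xi^2\rceil,\qquad N=\lceil sk^2/\xi\rceil,\qquad\zeta=c(\xi/k)^3.$$
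Make the states with $\nu(x)>\zeta$ singletons, and put $\hat f=Q\tilde f$ there. Divide the others into at most $k/\zeta+1$ groups, each of $\nu$-mass at most $2\zeta$.

Independently for each group, draw $s$ infinite lists of independent samples from $\mu/\|\mu\|_1$. A state $x$ scans each list of its group, accepts an entry $y$ with probability $P(y,x)/\rho(x)$, and stops at the first acceptance. It obtains $s$ independent samples from $Q_x$, each at an expected position of at most $k\rho(x)/\nu(x)$.

If all $s$ positions are at most $N$, classify $x$ by its group and these positions, and let $\hat f(x)$ be the average of $\tilde f$ over its samples. Otherwise put $x$ in one overflow class, on which $\hat f=0$. There are at most $(2k/\zeta+2)N^s$ classes, which is within the stated bound.

*The expected error.* Fix $b$. Overflow contributes at most $2sk^2/N\le2\xi$ to the expectation of the left side of Eq. (5). For the sampling error at $x$, split $\tilde f(y)$ into $f(y)\mathbf 1[f(y)\le\Lambda u(x)]$ and a remainder.

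The first part has variance at most $\Lambda u(x)(Qf)(x)$ under $Q_x$. By Cauchy–Schwarz it contributes at most
$$\sqrt{(\Lambda/s)\,\langle\nu,u\rangle\,\langle\nu,Qf\rangle}\le\sqrt3\,\xi.$$
When $f(y)>\Lambda u(x)$, we have $\psi(u(y),u(x))\ge f(y)(\log\Lambda-1)$. By Lemma 2, the remainder contributes at most
$$4\delta+\frac{C\delta\log k}{\log\Lambda-1}\le C\xi.$$

*All beliefs at once.* The groups contribute independently, each at most four times its $\nu$-mass. By Hoeffding's inequality, the left side of Eq. (5) exceeds its mean by $\xi$ with probability at most $\exp(-\xi^2/(16\zeta k))$. The set of functions $\tilde f$ contains a $(\xi/k)$-net in the sup norm of size at most $(Ck/\xi)^k$. If the constant in $\zeta$ is small, some outcome therefore satisfies Eq. (5) on the whole net. The left side is $2k$-Lipschitz in $\tilde f$, so Eq. (5) then holds for every $b\in\mathcal B$. ∎

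*Proof of (ii).* The features are the points of $\{1,\dots,D\}^t$. A state $x$ is a set of $D/2$ points on an axis-parallel line. Let $i(x)$ be the direction of the line, and let $S(x)$ be the set of values of that coordinate in $x$.

Let $F$ be the incidence matrix of states and points, scaled so that $A=FF^\top$ is stochastic. Thus $A$ picks a uniform point of the current state, and then a uniform state containing that point. For a point $w$, let $g_w$ be uniform on the states containing $w$, and put
$$b_w=(1-\xi)\,\mathrm{Unif}+\frac\xi t\sum_{j=0}^{t-1}g_wA^j.$$
These beliefs average to the uniform distribution. By telescoping, $\|b_wA-b_w\|_1\le2\xi/t=\delta$.

The induced walk on points is symmetric. Each step chooses a uniform direction, and then either leaves that coordinate alone, with probability $1/(D-1)$, or redraws it uniformly. Running the walk backwards from a uniform point of $x$ shows that, under $p_x$, coordinate $i(x)$ of $w$ has law
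$$\kappa\,\mathrm{Unif}(S(x))+(1-\kappa)\,\mathrm{Unif}\{1,\dots,D\}.$$
Here $\kappa$ does not depend on $x$, and $\kappa\ge(\xi/t)\sum_{j<t}(1-1/t)^j\ge\xi/2$. For two states with the same direction, it follows that
$$\|p_x-p_{x'}\|_1\ge\xi\,|S(x)\triangle S(x')|/D.$$

If both posteriors are within $r=\xi/8$ of some $p_{x_0}$, then $|S(x)\cap S(x')|\ge3D/8$. For fixed $x'$ and uniform $x$ in that direction, the intersection size is hypergeometric with mean $D/4$. By Hoeffding's inequality, it reaches $3D/8$ with probability at most $e^{-D/16}$. This holds in every direction, so Lemma 5 applies whenever $m\le\frac12e^{D/16}$. Finally, $D=k^{\delta/(2\xi)}$. ∎

Two cases with $\xi=1$ are worth recording. If $D$ is of order $\log^2k$, the P-NMF error tends to zero, whilst every aggregation with polynomially many classes has error at least $1/64$. If $t=1$, there are only $k$ beliefs, so projecting onto their span is a lossless compression of dimension at most $k$, yet aggregation needs $e^{\Omega(k)}$ classes. The norm condition therefore cannot be dropped from Theorem 1.

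## 5 Conclusion

The two conditions of Wang et al. (2015) largely determine what a compression can be. When they hold to within $\delta\ll1/\log k$, the compression can be replaced by a partition of the states of almost the same size, and hence by a small POMDP. When $\delta$ is well above $\log\log k/\log k$, P-NMF can be superpolynomially smaller than any partition of fixed small error.

These results concern compressions that reproduce beliefs. They do not cover value-directed compression, and they cover the Frobenius-penalised P-NMF algorithm only when its output is admissible. The value bound is informative when $\tau\delta\log(k/\delta)$ is small, which asks for more than convergence alone. We have not determined whether $O(k)$ classes suffice for signed compressions, nor the constant in the exponent of Theorem 4.
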